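# Exact convergence regions of accelerated first-order methods under the Regularity Condition with an arbitrary solution set

Claude

*Autonomous unpublished manuscript*

***Abstract*— Phase retrieval determines a signal only up to a sign or a phase, so its Regularity Condition RC(μ, λ) compares each iterate with the nearest solution. The known Linear Matrix Inequality (LMI) analyses of accelerated methods under RC compare all iterates with one fixed solution. This paper asks which step sizes remain safe when the nearest solution can change at every step. We find the critical step size for a family of methods that contains the Heavy-ball and Nesterov methods. Below it, convergence is linear, with constants independent of the dimension and of the closed solution set. Above it, the method fails on some locally Lipschitz loss in every dimension at least three (two for Heavy-ball). For Heavy-ball with momentum β > 0, the critical step size equals the single-solution threshold if β ≥ μλ and is strictly smaller otherwise. For compact C² solution manifolds, the whole single-solution LMI region remains valid locally.**

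## I. Introduction

In real phase retrieval, a signal $x\in\mathbb R^n$ is estimated by minimizing a loss such as

$$\ell(z)=\frac1{2m}\sum_{i=1}^m\big(|a_i^Tz|-|a_i^Tx|\big)^2. \tag{1}$$

This loss is nonsmooth, and both $x$ and $-x$ minimize it. In the complex case the solutions form a circle, and in low-rank matrix recovery they form an orbit of the orthogonal group. The Regularity Condition was therefore stated in [1], [2] relative to the nearest solution. Let $X\subset\mathbb R^n$ be nonempty and closed, and write $d(z)=\operatorname{dist}(z,X)$.

*Definition 1:* Let $\mu,\lambda>0$, $\mu\lambda\le1$ and $0<c\le\infty$. A locally Lipschitz loss $\ell$ satisfies $\mathrm{RC}_X(\mu,\lambda,c)$ if every point of differentiability $z$ with $d(z)<c$ has a nearest point $x\in X$ such that

$$\langle\nabla\ell(z),z-x\rangle\ge\frac\mu2\|\nabla\ell(z)\|^2+\frac\lambda2\|z-x\|^2. \tag{2}$$

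At other points, $\nabla\ell(z)$ denotes any limit of gradients at points tending to $z$. Inequality (2) passes to such limits. Throughout, $q=\sqrt{1-\mu\lambda}$.

We study the methods

$$y_k=z_k+\beta_2(z_k-z_{k-1}),\qquad z_{k+1}=z_k+\beta_1(z_k-z_{k-1})-\alpha\nabla\ell(y_k), \tag{3}$$

with $\alpha>0$ and $0\le\beta_2\le\beta_1<1$. The Heavy-ball method has $\beta_2=0$, and Nesterov's method has $\beta_2=\beta_1$.

Building on [3], Xiong, Chi, Hu and Zhang [4] derived an LMI that certifies (3) when $x$ is a fixed point. Its analytical consequences were developed in [4]–[6]. It is suggested in [4] that the analysis also applies to blind deconvolution and low-rank problems, whose solutions are not unique. For the Gradient method, nonuniqueness is harmless, because moving to a nearer solution only reduces the error. With momentum, the Lyapunov function couples two iterates, and changing the reference point can increase it.

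This paper determines how much of the convergence region survives. Theorem 2 gives the critical step size $\bar\alpha$ for convergence over all closed sets $X$ and all losses in Definition 1. For the Heavy-ball method with momentum $\beta$, in dimension at least two, it is

$$\bar\alpha=\begin{cases}2(1-\beta)(1-q)/\lambda,&0\le\beta\le1-q,\\[2pt] \mu-\beta^2/\lambda,&1-q\le\beta\le\mu\lambda,\\[2pt] \dfrac{\mu(1-\beta)^2}{1+\beta-2\sqrt{\mu\lambda\beta}},&\mu\lambda\le\beta<1.\end{cases} \tag{4}$$

The last branch is the boundary found in [4]–[6] for one solution. Thus the geometry of the solution set reduces the admissible step for small momentum, but not for large momentum.

Several earlier works are close to this one. Guille-Escuret et al. [7] prove that gradient descent is optimal under related conditions with a convex solution set, and we adapt their interpolation by small bumps. Kassing and Weissmann [8] analyze Heavy-ball locally near a manifold of minimizers of a $C^4$ loss. The first branch of (4) has the form $2(1-\beta)/L$, with $L=(1+q)/\mu$. This bound is familiar for nonconvex losses with $L$-Lipschitz gradient [9], [10], an assumption that RC does not imply. Our Lyapunov function is of the type introduced by Alvarez and Attouch [11], with distances to $X$ in place of distances to a point. Rotating trajectories and their orthogonal sums were used as counterexamples for smooth strongly convex losses in [12], [13].

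## II. Convergence analysis

We first write (3) as a dynamical system in coordinates that do not refer to a solution. Put

$$\beta=\beta_1,\quad b=\frac{\beta_2}{1+\beta_2},\quad\gamma=\beta-b,\quad\eta=\alpha(1+\beta_2),\quad h=\lambda\eta,$$

$$r=\frac{1-\beta}{1-b},\quad R=\frac{1+\beta}{1+b},\quad\sigma=\frac{r+R}2=\frac{1-\beta b}{1-b^2}\le1,\quad\xi=q\sigma .$$

If $\beta>0$, then $\gamma>0$ and $r<1<R$. If $\beta=0$, then $r=R=1$. With $u_k=y_k-z_{k-1}$ and $g_k=\nabla\ell(y_k)$, the method becomes

$$G_k:=\eta g_k=\beta u_k-u_{k+1},\qquad\delta_k:=y_{k+1}-y_k=u_{k+1}-bu_k,\qquad z_k=y_k-bu_k. \tag{5}$$

Let $x_k$ be the nearest point supplied by (2) at $y_k$, and let $e_k=y_k-x_k$ and $E_k=he_k$. We often drop the index and write $u^+$ for $u_{k+1}$. Expanding squares shows that (2) is equivalent to each of

$$\|\mu g-e\|\le q\|e\|,\qquad\|E-G\|\le q\|G\|, \tag{6}$$

and the same holds for the strict inequalities.

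The movement of $x_k$ is controlled by two more quadratic forms,

$$N_+=\|\delta\|^2+2\langle e,\delta\rangle,\qquad N_-=(1+b)\|u\|^2-2\langle e,u\rangle .$$

*Lemma 1:* At every step,

$$d(y_{k+1})^2-d(y_k)^2\le N_+,\qquad\frac{d(z_{k-1})^2-d(z_k)^2}{1-b}\le N_- .$$

*Proof:* The first inequality follows from $d(y_{k+1})\le\|e+\delta\|$. Since $z_k=(1-b)y_k+bz_{k-1}$, every $x\in X$ satisfies

$$\|z_k-x\|^2=(1-b)\|y_k-x\|^2+b\|z_{k-1}-x\|^2-b(1-b)\|u\|^2 .$$

Hence the left side of the second inequality is at most $d(z_{k-1})^2-d(y_k)^2+b\|u\|^2$. Now use $d(z_{k-1})\le\|e-u\|$. ∎

*Theorem 1:* Suppose that $h<2R$, and that for some $t_0,t_+,t_-\ge0$ and $w\in\mathbb R$ the quadratic form

$$t_0\big(2\langle g,e\rangle-\mu\|g\|^2-\lambda\|e\|^2\big)+t_+N_++t_-N_-+w\big(\|u^+\|^2-\|u\|^2\big) \tag{7}$$

is negative definite in $(e,u,g)$. Then there are constants $C$ and $\rho<1$, depending only on $\alpha,\beta_1,\beta_2,\mu,\lambda$, with the following property. If $\ell$ satisfies $\mathrm{RC}_X(\mu,\lambda,c)$ and $\Delta_0:=d(z_0)+\|z_0-z_{-1}\|<c/C$, then for some $x_\infty\in X$,

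$$\|z_k-x_\infty\|\le C\rho^k\Delta_0\quad\text{for all }k\ge0. \tag{8}$$

The condition on (7) is a $3\times3$ LMI, whatever the dimension.

*Proof:* Define

$$V_k=t_+d(y_k)^2-\frac{t_-}{1-b}d(z_{k-1})^2+w\|u_k\|^2,\qquad S_k^2=d(y_k)^2+\|u_k\|^2 .$$

By Lemma 1, (2) and (7), there is $\varepsilon>0$ such that $V_{k+1}\le V_k-\varepsilon S_k^2$ whenever $d(y_k)<c$. Also $V_k\le\max\{t_+,w\}S_k^2$ and

$$V_k\ge W(e_k,u_k),\qquad W(e,u):=t_+\|e\|^2-\frac{t_-}{1-b}\|e-u\|^2+w\|u\|^2 .$$

To bound $W$ from below, take $X=\{0\}$ and $\ell(z)=\lambda\|z\|^2/2$. This loss satisfies (2), and $V_k=W(e_k,u_k)$. The iteration is linear, with characteristic polynomial $\zeta^2-(1+\beta-h)\zeta+\beta-hb$. This polynomial is positive at $\pm1$ because $0<h<2R$, and its constant term is less than one. It is therefore Schur stable, so $V_k\to0$ from every initial state. Summing the decrease inequality gives $W(e,u)\ge\varepsilon(\|e\|^2+\|u\|^2)$.

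For a general $X$, it follows that $V_k$ is comparable to $S_k^2$ and contracts by a fixed factor while $d(y_k)<c$. Since $S_0\le3\Delta_0$, induction shows that $d(y_k)<c$ for all $k$ if $C$ is large enough. Thus $d(y_k)$ and $\|z_k-z_{k-1}\|=(1-b)\|u_k\|$ decay geometrically. As $X$ is closed, (8) follows. ∎

## III. Examples and insights

The single-solution LMI cannot replace (7), even for the simplest phase retrieval problem.

*Example 1:* For $m=n=1$, the loss (1) can be $\ell(z)=(|z|-1)^2/2$. It satisfies $\mathrm{RC}_X(1,1,\infty)$ with $X=\{\pm1\}$. The Heavy-ball parameters $(\alpha,\beta)=(5/2,1/2)$ lie inside the region of [4, Theorem 3], yet the method has the cycle $1,3,-1,-3$. The same cycle occurs for the convex $C^1$ loss $d(z)^2/2$ with $X=[-1,1]$.

This does not contradict [4], which requires initialization near one solution. Such an initialization also suffices for smooth orbits. The proof below separates normal and tangential directions, as in [8], but needs no second derivatives of $\ell$.

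*Proposition 1:* Let $X$ be a compact $C^2$ submanifold without boundary, and let $\ell$ satisfy $\mathrm{RC}_X(\mu,\lambda,c)$. Suppose the single-solution LMI [4, (11)] holds with $P\succ0$ and $\rho<1$. Then (3) converges linearly to a point of $X$ whenever $\Delta_0$ is small enough, depending on $X$, $c$ and the parameters.

*Proof:* In the coordinates $(e,u)$, that LMI provides a norm $\|\cdot\|_P$ such that

$$\|(e+\delta,u^+)\|_P\le\rho\|(e,u)\|_P$$

for all vectors $e,u,g$ satisfying (6), with $u^+$ and $\delta$ given by (5).

Let $Q_k$ be the orthogonal projector onto the normal space at $x_k$. Since $Q_ke_k=e_k$, the pair $(e_k,Q_kg_k)$ also satisfies (6). Hence

$$\|(e_k+Q_k\delta_k,Q_ku_{k+1})\|_P\le\rho A_k,\qquad A_k:=\|(e_k,Q_ku_k)\|_P .$$

Near $X$, the nearest-point map is $C^1$, and its derivative on $X$ is the tangential projector. Moreover, (6) gives $\|g_k\|=O(\|e_k\|)$. Therefore, uniformly on $X$,

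$$e_{k+1}=e_k+Q_k\delta_k+o(S_k),\qquad Q_{k+1}u_{k+1}=Q_ku_{k+1}+o(S_k).$$

Thus $A_{k+1}\le\rho A_k+o(S_k)$, while $\|u_{k+1}\|\le\beta\|u_k\|+C_1A_k$ for a constant $C_1$. Choose $\nu>0$ with $\rho+\nu C_1<1$. Then $A_k+\nu\|u_k\|$ is comparable to $S_k$ and contracts geometrically once it is small. Conclude as in Theorem 1. ∎

The basin in Proposition 1 depends on the geometry of $X$. The basin in Theorem 1 does not, and it is the whole space when $c=\infty$. We next show that, beyond the critical step size of Theorem 1, there may be no basin at all.

## IV. Analytical Result

### A. Reduction to a planar problem

A *configuration* consists of planar vectors $u,u^+,E$ with $\|u\|=\|u^+\|>0$ and $\|E-G\|\le q\|G\|$, where $G$ and $\delta$ are given by (5). Up to similarity, $u=1$ and $u^+=e^{i\theta}$ with $\theta\in[0,\pi]$, so the configurations form a compact set. Define

$$h_+=-\frac{2\langle E,\delta\rangle}{\|\delta\|^2},\qquad h_-=\frac{2\langle E,u\rangle}{(1+b)\|u\|^2},\qquad\bar h=\min\max\{h_+,h_-\},$$

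where the minimum is over all configurations. For $e=E/h$, the sign of $N_\pm$ is the sign of $h-h_\pm$. Since $G=\gamma u-\delta$,

$$\|\delta\|^2h_++\gamma(1+b)\|u\|^2h_-=2\langle E,G\rangle>0,$$

and so $\bar h>0$. The configuration $\theta=\pi$, $E=(1-q)G$ has $h_+=h_-=2R(1-q)$, so $\bar h\le2R$.

*Lemma 2:* If $h<\bar h$, the hypotheses of Theorem 1 hold.

*Proof:* We already have $h<2R$. The four forms in (7) are linear in the Gram matrix of $(e,u,g)$. They map the positive semidefinite $3\times3$ matrices of trace one onto a compact convex subset of $\mathbb R^4$. If this set misses the cone $[0,\infty)^3\times\{0\}$, strict separation gives the required multipliers.

Otherwise there are vectors $e,u,g\in\mathbb R^3$, not all zero, satisfying (6), $N_\pm\ge0$ and $\|u^+\|=\|u\|$. Here $u\ne0$, since $u=u^+=0$ would force $g=e=0$. Projecting $E$ onto a plane containing $u$ and $u^+$ gives a configuration with $h_\pm\le h$. This contradicts $h<\bar h$. ∎

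To compare with a single solution, write $\omega=e^{i\theta}$ and define

$$\Lambda(\theta)=\frac{(1-\omega)(\omega-\beta)}{\omega-b},\qquad h_\circ=\min\{h>0:\ |h-\Lambda(\theta)|\le q|\Lambda(\theta)|\text{ for some }\theta\in(0,\pi]\}.$$

The step $\alpha_\circ=h_\circ/(\lambda(1+\beta_2))$ is the first one at which the frequency-domain inequality of [4], [5] fails. The single-solution LMI is feasible for $\alpha<\alpha_\circ$ by [5, Lemma 4].

*Lemma 3:* We have

$$\bar h=\begin{cases}2r(1-q),&\xi\le r,\\ (rR-\xi^2)/\sigma,&r<\xi<\sqrt r,\\ h_\circ,&\xi\ge\sqrt r.\end{cases} \tag{9}$$

Moreover $\bar h\le h_\circ$, with equality if and only if $\beta=0$ or $\xi\ge\sqrt r$.

*Proof:* **Step 1: $h_\circ$ is the minimum of $h_+$ over configurations with $h_+=h_-$.** Put $U=|\omega-1|^2$ and $D=|\omega-b|^2$. The rotation $y_k=\omega^k$ satisfies (5) with

$$u_0=\frac{\omega-1}{\omega-b}=\frac{(1+b)U/2+i(1-b)\sin\theta}{D},\qquad G_0=\Lambda(\theta). \tag{10}$$

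For $e=y_0=1$, both $N_+$ and $N_-$ vanish. So every $h$ admissible in the definition of $h_\circ$ gives a configuration with $h_+=h_-=h$.

Conversely, let $h_+=h_-=h$, which is necessarily positive. Then $\theta\ne0$, because $h_+h_-\le0$ at $\theta=0$. Normalize $u$ as in (10). If $\theta<\pi$, then $u$ and $\delta$ span the plane, and $N_\pm=0$ forces $e=1$. If $\theta=\pi$, the same holds after projecting $E$ onto the line of $u$. Hence $h$ is admissible. In particular, $h_\circ$ is attained and $\bar h\le h_\circ$.

**Step 2: minimizing $h_+$.** The vectors $\delta_1=(1-b)(u^++u)/2$ and $\delta_2=(1+b)(u^+-u)/2$ are orthogonal, and

$$\delta=\delta_1+\delta_2,\qquad-G=r\delta_1+R\delta_2,\qquad u=\frac{\delta_1}{1-b}-\frac{\delta_2}{1+b}.$$

Consequently,

$$-2\sigma\langle G,\delta\rangle=\|G\|^2+rR\|\delta\|^2. \tag{11}$$

The ratio $\varphi=\|G\|/\|\delta\|$ increases from $r$ to $R$ with $\theta$, strictly if $\beta>0$. For fixed $\theta$, the unique minimizer of $h_+$ is $E=G+q\varphi\delta$, with value

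$$(\varphi^2+rR)/\sigma-2q\varphi .$$

This is convex in $\varphi$ and minimal at $\varphi=\max\{r,\xi\}$.

If $\xi\le r$, the minimum $2r(1-q)$ is attained at $\theta=0$, where $h_-<0$.

If $\xi>r$, then $\beta>0$, and the minimum $h=(rR-\xi^2)/\sigma$ is attained at the angle $\theta_0\in(0,\pi)$ with $\varphi=\xi$. Put $t=q\xi=\xi^2/\sigma$ and $\|u\|=1$. Then $-E=(r-t)\delta_1+(R-t)\delta_2$, and $h_+=h$ reads

$$(h-2r+2t)\|\delta_1\|^2+(h-2R+2t)\|\delta_2\|^2=0 .$$

Using this to eliminate $\|\delta_2\|^2$ gives

$$(1+b)^2(h-h_-)=\|u+u^+\|^2\big(hb+(1-b)(r-t)\big). \tag{12}$$

Since $bR+(1-b)\sigma=1$,

$$hb+(1-b)(r-t)=(r-\xi^2)/\sigma. \tag{13}$$

Thus, whenever $\xi<\sqrt r$, the minimizer of $h_+$ found above has $h_-<h_+$. This proves the first two cases of (9). If $\beta>0$, that minimizer is unique, so Step 1 gives $\bar h<h_\circ$. If $\beta=0$, the configuration at $\theta=\pi$ gives $h_\circ=2(1-q)=\bar h$.

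**Step 3: the case $\xi\ge\sqrt r$.** Now $\beta>0$ and $q>0$. Take a configuration attaining $\bar h$, with $\|u\|=1$.

If $h_+>h_-$, it minimizes $h_+$ locally. By convexity in $\varphi$, it is the minimizer from Step 2. There $h_-\ge h_+$ by (12) and (13), a contradiction.

If $h_->h_+$, it minimizes $h_-$ locally. Then $E=G-q\|G\|u$ and

$$\frac{1+b}2\,h_-=\frac{\|G\|^2-1+\beta^2}{2\beta}-q\|G\| .$$

The right side is convex in $\|G\|\in[1-\beta,1+\beta]$ and negative at $1-\beta$. Its local minima are therefore negative, contradicting $\bar h>0$.

Hence $h_+=h_-$, and $\bar h=h_\circ$ by Step 1. ∎

### B. Convergence condition of the general method

*Theorem 2:* Let $0\le\beta_2\le\beta_1<1$ and $\bar\alpha=\bar h/(\lambda(1+\beta_2))$, with $\bar h$ given by (9).

1. If $0<\alpha<\bar\alpha$, the conclusion of Theorem 1 holds in every dimension and for every closed solution set.
2. Let $\alpha>\bar\alpha$ and $n\ge3$, or $n\ge2$ if $\beta_2=0$. Then there are a closed set $X\subset\mathbb R^n$, a loss satisfying $\mathrm{RC}_X(\mu,\lambda,\infty)$ whose set of minimizers is $X$, and a pair $(z_{-1},z_0)$ from which (3) does not converge. The loss is $C^\infty$ near every query point $y_k$.
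3. If $\alpha>\bar\alpha$ and $n\ge4$, the set $X$ in part 2 can be chosen compact, with a point every neighborhood of which contains a nonconstant periodic trajectory of (3).

Part 1 follows from Lemma 2. For the other parts, we construct the trajectory and the solution set first, and then fit a loss to them.

*Lemma 4:* Let $X$ be closed, and let $Y$ be a set disjoint from $X$ whose accumulation points all lie in $X$. Suppose each $y\in Y$ has a unique nearest point $x(y)$, which is isolated in $X$. Let vectors $g(y)$ be given such that $v(y):=\mu g(y)-(y-x(y))$ satisfies $\|v(y)\|<q\,d(y)$ or $v(y)=0$. Then some loss with set of minimizers $X$ satisfies $\mathrm{RC}_X(\mu,\lambda,\infty)$, is $C^\infty$ near $Y$, and has $\nabla\ell(y)=g(y)$ on $Y$.

*Proof:* For any $\varepsilon>0$, a logarithmic cutoff gives a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1,\infty)$, and satisfies $|s\chi'(s)|\le\varepsilon$. The bump

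$$B_y(z)=\chi(\|z-y\|/\varrho)\,\langle v(y),z-y\rangle$$

has $\nabla B_y(y)=v(y)$ and $\|\nabla B_y\|\le(1+\varepsilon)\|v(y)\|$.

For each $y$, take $\varepsilon$ and $\varrho<d(y)/2$ so small that the supporting balls are disjoint, $x(y)$ is the unique nearest point throughout its ball, $\|\nabla B_y\|\le q\,d$, and $|B_y|\le d^2/4$. The sum $B=\sum_yB_y$ is locally finite off $X$, and these bounds make it $C^1$ everywhere.

Set $\ell=(d^2/2+B)/\mu$. Wherever $d^2/2$ is differentiable, its gradient is $z-x$ with $x$ a nearest point. So the first inequality in (6) holds. The other claims are immediate. ∎

*Proof of Theorem 2, part 2:* Fix $h>\bar h$. In each case below, the vectors $y_k,u_k,E_k$ are generated from $y_0,u_0,E_0$ by one isometry, with its linear part acting on $u_0$ and $E_0$. We set $g_k=G_k/\eta$, $x_k=y_k-E_k/h$ and $X=\{x_k:k\in\mathbb Z\}$. Since $\|u_k\|$ is a nonzero constant, the trajectory does not converge.

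By symmetry, $\|y_0-x_{-j}\|=\|y_j-x_0\|$. So Lemma 4 applies provided that

$$M_j:=\|y_j-x_0\|^2-\|y_0-x_0\|^2>0\quad\text{whenever }y_j\ne y_0, \tag{14}$$

and that either $\|E_0-G_0\|<q\|G_0\|$ or $E_0=G_0$. Higher dimensions are obtained by embedding before applying the lemma.

In Cases 1 and 2, the first coordinate of $y_k$ is $k$. There it suffices to prove (6) and $M_j\ge0$ at $h=\bar h$. Indeed,

$$M_j=\|y_j-y_0\|^2+2\langle y_j-y_0,E_0\rangle/h,$$

so increasing $h$ with $E_0$ fixed gives $M_j\ge(1-\bar h/h)\|y_j-y_0\|^2$. Since $\|y_j-y_0\|\ge1$ for $j\neq0$, we can then move $E_0$ slightly toward $G_0$ while keeping (14).

**Case 1: $\xi\le r$ (a line).** Take $y_k=k$, $u_k=1/(1-b)$ and $E_k=(1-q)G_k=-(1-q)r$. At $h=\bar h$, we get $x_k=k+1/2$ and $M_j=j^2-j\ge0$.

**Case 2: $r<\xi<\sqrt r$ (a helix).** Work at $h=\bar h$, with $t=q\xi$. In $\mathbb R\times\mathbb C$, take

$$y_k=(k,\kappa\omega^k),\qquad u_k=\Big(\frac1{1-b},\ \kappa\omega^k\frac{\omega-1}{\omega-b}\Big),\qquad E_k=G_k+t\delta_k,$$

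with $\kappa>0$ and $\theta$ to be chosen. Then $x_0=(s,\kappa p)$, where

$$s=\frac{r-t}h,\qquad p=p(\theta)=1-\frac{\Lambda(\theta)+t(\omega-1)}h .$$

Identity (11) holds for the helix and for each of its two components. It gives

$$M_1=N_+=\frac{\xi^2\|\delta\|^2-\|G\|^2}{h\sigma}. \tag{15}$$

If $M_1=0$, then $\|E-G\|=t\|\delta\|=q\|G\|$, which is (6).

The first component contributes $1-2s=(\xi^2-r^2)/(h\sigma)>0$ to $M_1$. Also, (13) gives $s>-b/(1-b)=-\beta_2$. Therefore $-1<s<1/2$.

The second component contributes $\kappa^2T(\theta)$, where

$$T(\theta)=U\operatorname{Re}p-2\sin\theta\operatorname{Im}p .$$

By (15), $T(\theta_0)=0$ and $T(\theta)<0$ for $\theta>\theta_0$.

At $\theta_0$, the second component with $\kappa=1$ is the minimizing configuration of Lemma 3, so it has $N_->0$. From (10) and $T(\theta_0)=0$, we compute $N_-=2U\operatorname{Re}p/D$. Thus $\operatorname{Re}p(\theta_0)>0$. On the other hand,

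$$h\operatorname{Re}p=h-\frac U2\Big(1-t+\frac{\gamma(1+b)}D\Big),\qquad h+t=\frac{1-\beta^2}{1-\beta b}\le1 .$$

Hence $\operatorname{Re}p<0$ for $\theta\ge\pi/2$. We can therefore choose $\theta\in(\theta_0,\pi/2)$ with $\operatorname{Re}p=0$. Since $T(\theta)<0$, we can choose $\kappa$ so that $M_1=0$. Then

$$M_j=j^2-2sj-(1-2s)\frac{\sin j\theta}{\sin\theta}.$$

For $j\ge1$, the bound $|\sin j\theta|\le j\sin\theta$ gives $M_j\ge j^2-j\ge0$.

For $j\ge1$, the quantity $M_{-j}$ is affine in $s$ and is positive at $s=1/2$. At $s=-1$ it equals $j^2-2j+3\sin j\theta/\sin\theta$, which is nonnegative for $j\ge5$. For $j=1,2,3,4$, its values are

$$2,\qquad6\cos\theta,\qquad12\cos^2\theta,\qquad8-12\cos\theta+24\cos^3\theta .$$

All four are nonnegative because $0<\theta<\pi/2$. This settles Case 2 in $\mathbb R^3$.

If $b=0$, then $s>0$ by (13), and a planar zigzag suffices. Take $\theta=\pi$, so that the second component is real, and again choose $\kappa$ with $M_1=0$. Then $M_j=j(j-2s)$ for even $j$, and $M_j=(j-1)(j+1-2s)$ for odd $j$. Both are nonnegative.

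**Case 3: $\xi\ge\sqrt r$ (a polygon).** Here $q>0$, and the rotation (10) attains $\bar h$ at some $\theta$, with $E=\bar h$ and $G=\Lambda(\theta)$.

We claim that $\langle E-G,E\rangle<0$. Otherwise, put $E'=(1-\tau)E+C_2\tau^2(G-E)$. For small $\tau>0$,

$$\|E'-G\|^2\le(1-C_2\tau^2)^2q^2\|G\|^2+\tau^2\|E\|^2 .$$

If the constant $C_2$ is large, $E'$ defines a configuration for all small $\tau$. It has $h_\pm=(1-\tau)\bar h+O(\tau^2)<\bar h$, which is impossible.

By the claim, some $h'\in(\bar h,h)$ satisfies $|h'-\Lambda(\theta)|<q|\Lambda(\theta)|$. Perturb $\theta$ to a rational multiple of $\pi$, preserving this inequality. Take $y_k=\omega^k$ and $E_k=h'y_k$. Then $x_k=(1-h'/h)y_k$, so $X$ is a regular polygon and (14) holds. ∎

*Proof of Theorem 2, part 3:* We first make the example periodic, which it already is in Case 3. In Cases 1 and 2, replace the first coordinate $k$ by the complex number

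$$\frac{K}{2\pi i}\big(e^{2\pi ik/K}-1\big),$$

and replace $\omega$, if present, by a nearest $K$-th root of unity. Define $u_k$ in each complex coordinate as the periodic solution of $\delta_k=u_{k+1}-bu_k$, and keep $E_0-G_0$ unchanged.

As $K\to\infty$, the vectors $u_0,G_0,E_0$ and each fixed $y_j$ tend to their former values. Also $\|y_j-y_0\|\ge2|j|/\pi$ for $|j|\le K/2$. Thus (14) holds uniformly for large $|j|\le K/2$, and by continuity for the remaining indices. The condition on $E_0-G_0$ also persists. For large $K$, we obtain a periodic example in $\mathbb R^4$ with a finite solution set $X_0$.

Scale and translate this example so that $X_0$ and the trajectory lie in a unit ball whose center has norm $10$. Put

$$X=\{0\}\cup\bigcup_{l\ge0}2^{-l}X_0 .$$

Each scaled query point keeps its nearest point, because the other copies are farther away. Apply Lemma 4 to all the scaled trajectories at once. The resulting loss has nonconstant periodic trajectories in every neighborhood of $0\in X$. ∎

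### C. Convergence conditions of the Heavy-ball and Nesterov methods

*Corollary 1:* For the Heavy-ball method, $\bar\alpha$ is given by (4). It equals $\alpha_\circ$ if and only if $\beta=0$ or $\beta\ge\mu\lambda$.

*Proof:* Here $b=0$, $r=1-\beta$, $R=1+\beta$ and $\xi=q$. Lemma 3 gives the first two branches and the equality condition.

For the third branch, $2\operatorname{Re}\Lambda=(1+\beta)U$ and $|\Lambda|^2=U((1-\beta)^2+\beta U)$. The condition defining $h_\circ$ becomes

$$\mu\lambda\beta U^2-\big(h(1+\beta)-\mu\lambda(1-\beta)^2\big)U+h^2\le0 .$$

It has a solution $U>0$ exactly when $h(1+\beta-2\sqrt{\mu\lambda\beta})\ge\mu\lambda(1-\beta)^2$. At equality, the solution is $U=h/\sqrt{\mu\lambda\beta}$. This is at most $1-\beta$ when $\beta\ge\mu\lambda$, so it lies in the admissible range $(0,4]$. ∎

For Nesterov's method, put $\psi=1+\beta-\beta^2$. Then $r=1-\beta^2$ and $\xi=q(1+\beta)\psi/(1+2\beta)$, and (9) gives

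$$\bar\alpha=\begin{cases}2(1-\beta)(1-q)/\lambda,&\xi\le1-\beta^2,\\[2pt] \dfrac1\lambda\Big(\dfrac{1-\beta^2}{\psi}-\dfrac{q^2\psi}{1+2\beta}\Big),&1-\beta^2<\xi<\sqrt{1-\beta^2},\\[6pt] \alpha_\circ,&\xi\ge\sqrt{1-\beta^2}.\end{cases}$$

*Remark 1:* The configuration at $\theta=0$ shows that $\bar\alpha\le2(1-\beta_1)(1-q)/\lambda$ in all cases. It was observed in [5] that momentum can allow a larger step than the Gradient method does. This gain disappears for arbitrary solution sets, and the gap can be large. When $\mu\lambda=1$, the Heavy-ball method has $\alpha_\circ/\bar\alpha=(1+\beta)/(1-\beta)$.

## V. Conclusions

We have determined the critical step size of the methods (3) when the Regularity Condition is measured from the nearest point of an arbitrary closed set. A $3\times3$ LMI certifies every smaller step. In the stated dimensions, lines, helices or zigzags, and polygons rule out every larger one. For compact $C^2$ solution manifolds, the single-solution LMI remains valid locally.

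We have not treated the boundary value $\alpha=\bar\alpha$, dimension one, or dimension two when $\beta_2>0$. The losses in Theorem 2 are nonsmooth away from the query points, and their solution sets are nonconvex. The threshold may be larger for $C^1$ losses or for convex solution sets, although Example 1 shows that even then it can be below $\alpha_\circ$.
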